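\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\fro}[1]{\|#1\|_\mathrm{F}}

\begin{document}

\title{Almost-commuting matrices are almost jointly triangularizable, with best exponent of order $1/\sqrt{n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the commutator of two complex $n\times n$ matrices of norm at most one, not assumed self-adjoint, with the error of their best joint triangularization by a unitary matrix. The error is at most a constant depending on $n$ times a power of the commutator norm, and the best power is of order $1/\sqrt n$. For complex symmetric pairs, the same holds for the distance to commuting complex symmetric pairs.
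\end{abstract}

\section{Introduction}

Rosenthal \cite{Ros} asked how close two matrices with a small commutator must be to a commuting pair. For self-adjoint matrices the answer is well understood. Lin \cite{Lin} proved a dimension-free estimate in the operator norm, and Kachkovskiy and Safarov \cite{KS} obtained the optimal H\"older exponent $1/2$; see \cite{BK} for the Hilbert--Schmidt norm. With a constant depending on the size $n$, the exponent $1/2$ persists when only one matrix is self-adjoint \cite{PS}. Glashoff and Bronstein \cite{GB} deduced from Lin's theorem that the commutator of a self-adjoint pair controls the error of its best unitary joint diagonalization.

When neither matrix is self-adjoint, a unitary matrix can in general only triangularize a commuting pair. This joint Schur form is the usual way to compute joint eigenvalues, for example in solving polynomial systems \cite{CGT}. Its perturbation theory \cite{CV} assumes a nearby commuting family with separated eigenvalues. Much less is known in terms of the commutator alone. The qualitative statement for fixed $n$ is in \cite{LT}, approximate common eigenvectors are studied in \cite{Ber}, and Choi \cite{Choi} showed that Lin's theorem fails for general pairs. The effective \L ojasiewicz inequality \cite{JKS} supplies a H\"older exponent, but one that is exponentially small in $n^2$.

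Here we find the true order of the exponent. {\em For arbitrary complex pairs of norm at most one, the commutator controls the joint Schur error with an exponent of order $1/\sqrt n$, and with no exponent of larger order.} For complex symmetric pairs the same is true of the distance to exactly commuting pairs. The multiplicative constants depend on $n$ and are not explicit.

Both bounds come from the symplectic form $\tr(\dd B\wedge \dd A)$, which has rank at most $2n$ on any family of commuting pairs. We show that this remains approximately true at scale $\epsilon$ when the commutator is below $\epsilon^{C\sqrt n}$, and that it can fail when the commutator is $\epsilon^{c\sqrt n}$. The form is familiar from Hilbert schemes of points \cite{Nak}. Its use for bounding the dimension of sets of exact solutions goes back to Lusztig \cite{Lus}; see also \cite{GG}. The main step in passing to approximate solutions is an identity (Lemma~\ref{lem:split}) that expresses the form, for any pair, through the eigenvalues of two larger commuting pairs.

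\section{Background}

Throughout, $n\ge2$, $\fro{\cdot}$ is the Frobenius norm, and $[A,B]=AB-BA$. Let $\low(A)$ be the squared Frobenius norm of the strictly lower triangular part of $A$. The {\em joint triangularization error} is
$$J(A,B)=\min_{U^*U=I}\ \low(U^*AU)+\low(U^*BU).$$
It is the squared distance from $(A,B)$ to the jointly triangularizable pairs. For self-adjoint matrices it is half of the functional in \cite{GB}. For {\em complex symmetric} matrices, $A=A^T$ and $B=B^T$, we also put
$$D(A,B)=\min\ \fro{A-A'}^2+\fro{B-B'}^2,$$
the minimum being over commuting complex symmetric $A',B'$. Commuting pairs are jointly triangularizable, so $J\le D$.

\begin{theo}[\bf main theorem]\label{thm:main}
There is a constant $c_n$ such that all complex $n\times n$ matrices with $\fro A,\fro B\le1$ satisfy
$$J(A,B)\le c_n\fro{[A,B]}^{1/(30\sqrt n)}.$$
If they are also complex symmetric, then
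$$D(A,B)\le c_n\fro{[A,B]}^{1/(15\sqrt n)}.$$
With the exponent $17/\sqrt n$, both inequalities are false for every value of $c_n$.
\end{theo}

Section~3 proves the last assertion, and Section~4 the two inequalities. The rest of this section collects the tools they share.

\paragraph{Puiseux series.}
Let $\FF=\bigcup_m\CC((t^{1/m}))$ be the algebraically closed field of formal Puiseux series. The {\em size} of $a\in\FF$ is $|a|=2^{-\operatorname{ord}a}$. Thus $|a+b|\le\max(|a|,|b|)$, and nonzero complex numbers have size $1$. The size of a vector, matrix or polynomial is the largest size of its entries or coefficients. We write $\OO=\{a:|a|\le1\}$, and $\bar a\in\CC$ for the constant term of $a\in\OO$.

We use two standard facts \cite{BCR}. A semialgebraic function of small $t>0$ is a convergent Puiseux series. From a semialgebraic family of nonempty sets indexed by $t$, one can choose a point depending semialgebraically on $t$.

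\paragraph{Derivations.}
We regard $\CC$ as an abstract field, so it has many derivations. A derivation from a subfield $k$ to $\CC$ extends to $\CC$, with arbitrary values on elements that are algebraically independent over $k$. In particular, if the coordinates of $y\in\CC^M$ have transcendence degree $N$ over $k$, there are derivations $\partial_1,\dots,\partial_N$ vanishing on $k$ such that the vectors $\partial_iy$ are linearly independent.

Derivations of $\CC$ act on $\FF$ coefficient by coefficient. For $a\in\OO^N$ put $\partial_a=\sum a_i\partial_i$. These derivations do not increase size:
$$|\partial_af|\le|f|\qquad(f\in\FF).$$

\paragraph{The symplectic form.}
Differential forms over $\FF$ are evaluated on derivations by $\dd f(\partial)=\partial f$. A form is $O(\eta)$ if it is a finite sum of terms $f\,\dd g$, or of terms $\dd f\wedge\dd g$, with $|f||g|\le\eta$. Its values on the derivations $\partial_a$ then have size at most $\eta$. For square matrices over $\FF$ let
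$$\theta(A,B)=\tr(B\,\dd A),\qquad \omega(A,B)=\dd\theta(A,B)=\tr(\dd B\wedge\dd A).$$
A point $q\in\FF^2$ is treated as a pair of $1\times1$ matrices. Clearly
\begin{equation}\label{eq:close}
\omega(q)-\omega(q')=O(|q-q'|)\qquad(q,q'\in\OO^2).
\end{equation}
If $A=gA_0g^{-1}$ and $B=gB_0g^{-1}$, then $\dd A=g\,\dd A_0\,g^{-1}+[\dd g\,g^{-1},A]$, and so
\begin{equation}\label{eq:gauge}
\theta(A,B)=\theta(A_0,B_0)+\tr\big([A,B]\,\dd g\,g^{-1}\big).
\end{equation}
Hence, over any field, $\omega$ is a similarity invariant of commuting pairs. It is also additive over the diagonal blocks of a block triangular pair. For a commuting pair over $\FF$ this gives
\begin{equation}\label{eq:spec}
\omega(A,B)=\sum_q\omega(q),
\end{equation}
where $q$ runs over the joint eigenvalues, with multiplicity.

\section{Lower bound}

\begin{theo}[\bf lower bound]\label{thm:lower}
For every $n\ge2$ there are complex symmetric $n\times n$ matrices $A(t),B(t)$, polynomial in $t$ and not commuting for small $t>0$, such that
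$$J(A(t),B(t))\,\big/\,\fro{[A(t),B(t)]}^{17/\sqrt n}\longrightarrow\infty\qquad(t\to0^+).$$
\end{theo}

Multiplying by a fixed scalar makes both norms at most one for small $t$. Since $J\le D$, this proves the last assertion of Theorem~\ref{thm:main}.

\begin{proof}
If $n<168$, then $17/\sqrt n>1$. Take $t$ times a noncommuting real symmetric pair; both $J$ and the commutator are then of exact order $t^2$.

For $n\ge168$ choose the integer $m\ge3$ with
$$8m(2m+1)\le n<8(m+1)(2m+3),$$
and put $h=2m$. We construct a pair with commutator of order at least $m+1$ in $t$, on which $\omega$ has large rank.

\medskip\noindent{\em The pair.}
Let $V_j$ be the space of $\CC^4$-valued homogeneous polynomials of degree $j$ in $z_1,z_2$. Let $V=V_0\oplus\dots\oplus V_{h-1}$, so that $\dim V=4m(2m+1)$. Given linear maps $\rho_j:V_h\to V_{h-j}$ for $1\le j\le m$, put $\rho=\sum t^j\rho_j$. Let $A_1$ be multiplication by $z_1$ on $V$, followed by replacing the component $w$ of degree $h$ with $\rho w$. Define $B_1$ in the same way from $z_2$. These are the multiplication operators used in normal form algorithms \cite{Mou}.

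The commutator vanishes on $V_j$ for $j<h-1$. For $u\in V_{h-1}$ write
$$(\Delta\rho_j)u=z_1\rho_j(z_2u)-z_2\rho_j(z_1u)\in V_{h+1-j}.$$
With $\rho_{m+1}=0$, the commutator on $V_{h-1}$ is
$$\sum_{j=2}^{m+1}t^j\,(\Delta\rho_j+\rho_{j-1}\Delta\rho_1).$$
So $|[A_1,B_1]|\le|t|^{m+1}$ whenever
\begin{equation}\label{eq:system}
\Delta\rho_j+\rho_{j-1}\Delta\rho_1=0\qquad(2\le j\le m).
\end{equation}

The $j$th equation has $16h(h+2-j)$ scalar components, and $\rho_j$ has $16(h+1)(h+1-j)$ entries. The difference is $16(j-1)$. The system has the zero solution, so its solution set has a component of dimension at least
$$N_0=16h(h+1)-8m(m-1).$$
The system is defined over $\QQ$. We may therefore fix a complex solution of transcendence degree $N\ge N_0$ over $\QQ$.

The map $\Delta$ is injective. Indeed, $\Delta\rho_j=0$ gives $z_1^i\rho_j(z_1^{h-i}z_2^iv)=z_2^i\rho_j(z_1^hv)$ for $0\le i\le h$ and $v\in\CC^4$. Taking $i=h$ shows that $z_1^h$ divides $\rho_j(z_1^hv)$, which has degree less than $h$. So this polynomial is zero, and then $\rho_j=0$.

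By (\ref{eq:system}), all the $\rho_j$ are thus defined over $\QQ(\rho_1)$. Hence there are derivations $\partial_1,\dots,\partial_N$ of $\CC$ with linearly independent $\partial_i\rho_1$.

\medskip\noindent{\em The rank of $\omega$.}
Index monomials by the power of $z_1$. Then $\rho_1$ consists of $4\times4$ blocks $R_{ab}$, with $0\le a<h$ and $0\le b\le h$. The matrices $\partial_iA_1,\partial_iB_1$ vanish on $V_j$ for $j<h-1$. So only their blocks $V_{h-1}\to V_{h-1}$ contribute to $\omega$, and on our derivations
$$\omega(A_1,B_1)=t^2\sum_{0\le a,b<h}\tr(\dd R_{ba}\wedge\dd R_{a,b+1}).$$
The sum pairs consecutive members of the chains
$$R_{a,0},\ R_{0,a+1},\ R_{a+1,1},\ R_{1,a+2},\ \dots,\ R_{h-1-a,h}\qquad(0\le a<h).$$
These chains partition the blocks and have even lengths $2(h-a)$. The sum is therefore a nondegenerate form on the space of all $\rho_1$, which has dimension $16h(h+1)$. Its restriction to an $N$-dimensional subspace has rank at least
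$$2N_0-16h(h+1)=48m(m+1)\ge16(m+1)(2m+3)>2n.$$

\medskip\noindent{\em Symmetrization.}
Put $Q=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$ and $T=\frac12((1+\mathrm i)I+(1-\mathrm i)Q)$. Then $T$ is symmetric and unitary, and $T^2=Q$. It follows that
\begin{equation}\label{eq:double}
T(Y\oplus Y^T)T^{-1}\quad\text{is symmetric for every }Y.
\end{equation}
Apply this to $A_1$ and $B_1$, and pad with zeros to get $n\times n$ matrices $A,B$. Derivations vanish on the entries of $T$, which are algebraic numbers. So the matrix $\Omega=(\omega(A,B)(\partial_i,\partial_j))$ equals $t^2\Omega_0$, where $\Omega_0$ is a complex matrix of rank greater than $2n$.

\medskip\noindent{\em The error.}
Choose a unitary minimizer $U(t)$ for $J$, semialgebraic in $t$. As a Puiseux series it lies in $GL_n(\OO)$. Suppose that all entries below the diagonal of $U^{-1}AU$ and $U^{-1}BU$ have size less than $|t|^2$. The commutator also has size less than $|t|^2$. By (\ref{eq:gauge}), for some $\eta<|t|^2$,
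$$\omega(A,B)=\sum_{i=1}^n\omega(q_i)+O(\eta),$$
where the $q_i$ are the pairs of diagonal entries. Thus $\Omega_0$ is the constant term of a matrix over $\OO$ of rank at most $2n$, which is impossible.

Consequently $J(A(t),B(t))\ge ct^4$ for some $c>0$ and all small $t$, whereas $\fro{[A(t),B(t)]}\le Ct^{m+1}$. The commutator is nonzero because $J>0$. Finally, $n<18(m+1)^2$ gives $17(m+1)/\sqrt n>17/\sqrt{18}>4$.
\end{proof}

\section{Upper bound}

\begin{theo}[\bf upper bound]\label{thm:upper}
There is a constant $c_n$ with the following properties. Let $A,B$ be complex $n\times n$ matrices with $\fro A,\fro B\le1$.
\begin{enumerate}
\item[(i)] There are $A',B'$ with $\operatorname{rank}[A',B']\le1$ and
$$\fro{A-A'}^2+\fro{B-B'}^2\le c_n\fro{[A,B]}^{1/(30\sqrt n)}.$$
\item[(ii)] If $A,B$ are complex symmetric, then $D(A,B)\le c_n\fro{[A,B]}^{1/(15\sqrt n)}$.
\end{enumerate}
\end{theo}

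By a theorem of Laffey \cite{Laf} (see also \cite{Gur}), two complex matrices whose commutator has rank at most one are jointly triangularizable. The triangularizing matrix can be made unitary by Gram--Schmidt. So Theorem~\ref{thm:upper} completes the proof of Theorem~\ref{thm:main}.

The proof rests on four lemmas. The first says that a system of equations has an exact solution near an approximate one, provided that the approximate solutions have no more than the expected dimension.

\begin{lem}\label{lem:solve}
Let $G_t:\CC^M\to\CC^r$, $r\le M$, be a polynomial map whose coefficients are semialgebraic functions of $t$. Let $G$ be the corresponding map over $\FF$, and let $k\subset\CC$ be a countable field. Suppose that for every $y\in\OO^M$ with $|G(y)|\le|G(0)|$, the point $\bar y$ has transcendence degree at most $M-r$ over $k$. Then $G_t$ has a zero in the Euclidean unit ball for all small $t>0$.
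\end{lem}

\begin{proof}
The points of transcendence degree at most $M-r$ over $k$ lie on countably many varieties of dimension at most $M-r$. A very general $r$-dimensional linear subspace meets each of these in a finite set. So this subspace contains a sphere $\Sigma$ about the origin, of radius less than one, with no such point on it.

Suppose that $\min_\Sigma\|G_t\|\le\|G_t(0)\|$ for arbitrarily small $t$, and hence for all small $t$. A semialgebraic choice of minimizer gives $y\in\OO^M$ with $|G(y)|\le|G(0)|$ and $\bar y\in\Sigma$, contrary to the hypothesis. Thus $\|G_t(0)\|<\min_\Sigma\|G_t\|$ for small $t$. By Rouch\'e's theorem for holomorphic maps of $\CC^r$ \cite{Llo}, the maps $G_t$ and $G_t-G_t(0)$ have the same number of zeros inside $\Sigma$, counted with multiplicity. The second map vanishes at the origin.
\end{proof}

The other three lemmas supply the dimension bound. For $A,B\in M_n(\OO)$ and $z=(z_1,z_2)$, consider the Koszul matrices
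$$K_0(z)=\begin{pmatrix}A-z_1\\B-z_2\end{pmatrix},\qquad K_1(z)=\begin{pmatrix}z_2-B&\ A-z_1\end{pmatrix}.$$
They satisfy $K_1(z)K_0(z)=[A,B]$. Let $X$ be a complex $(n-1)\times(n+1)$ matrix whose entries are algebraically independent over the countable field $k$ generated by all Puiseux coefficients of $A$ and $B$. Put
$$E=\begin{pmatrix}I_{n+1}\\X\end{pmatrix},\qquad F=\begin{pmatrix}-X&I_{n-1}\end{pmatrix},\qquad P_0=FK_0,\qquad P_1=K_1E.$$
Then $\im E=\ker F$, and each $P_s$ has one more column than it has rows. Eigenvalue problems for such rectangular pencils are studied in \cite{SS}.

Let $M_s$ be the cokernel of $P_s$ over $\FF[z_1,z_2]$. Multiplication by $z_1$ and by $z_2$ on $M_s$ gives an exactly commuting pair. Let $Z_s$ be the multiset of its joint eigenvalues. These are the points $q$ at which $P_s(q)$ is not onto.

\begin{lem}\label{lem:split}
The spaces $M_0,M_1$ are finite-dimensional, and $Z_0,Z_1\subset\OO^2$. On derivations that vanish on $X$,
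\begin{equation}\label{eq:split}
\omega(A,B)=\sum_{q\in Z_1}\omega(q)-\sum_{q\in Z_0}\omega(q).
\end{equation}
No assumption on $[A,B]$ is needed.
\end{lem}

\begin{proof}
First take $A=B=0$ and $z\in\CC^2\setminus\{0\}$. Then $\im K_0(z)=\ker K_1(z)$ is an $n$-dimensional subspace depending only on the point $[z]\in\mathbb P^1$. Each $P_s(z)$ is onto exactly when this subspace and $\im E$ span $\CC^{2n}$. For a fixed $[z]$, failure is a condition of codimension two on the $(n+1)$-dimensional subspace $\im E$. As $X$ is generic, both $P_s(z)$ are onto for all $z\ne0$.

For $A,B\in M_n(\OO)$ and $|z|>1$, the leading term of $P_s(z)$ is of the kind just considered. Hence $P_s(z)$ is onto, and $Z_s\subset\OO^2$.

Now let the entries of $A,B$ be indeterminates, generating a polynomial ring $R$ over $\QQ(X)$. The cokernel of $P_s$ is a graded $R[z_1,z_2]$-module. It is finite over $R$, by the first paragraph and the graded Nakayama lemma. In particular its support has codimension at least two. For an $l\times(l+1)$ matrix with this property, the Buchsbaum--Rim complex is a free resolution of the cokernel of length two \cite[Appendix A2.6]{Eis}. By the Auslander--Buchsbaum formula, the cokernel has depth $\dim R$ and is a free $R$-module.

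In a homogeneous basis, $z_1$ and $z_2$ act on this module by commuting matrices over $R$. Let $\omega_s$ be the form $\omega$ of this pair, with $\QQ(X)$ treated as constants. It is a polynomial two-form in the entries of $A,B$. It is homogeneous of degree two, counting the differentials, so its coefficients are constant. Thus
$$\beta=\omega_1-\omega_0-\omega$$
is an alternating bilinear form on the vector space of pairs. By (\ref{eq:spec}), it remains to show that $\beta=0$.

For a commuting pair over a field, $K_0$ and $K_1$ form the Koszul resolution of the $n$-dimensional module $M$ on which $z_1,z_2$ act as $A,B$. Since $\im E=\ker F$, we get $M_0\cong\im K_1/\im(K_1E)$, and hence an exact sequence
$$0\to M_0\to M_1\to M\to0.$$
Apply this at the generic point of a linear space consisting of commuting pairs. Similarity invariance and additivity of $\omega$ show that $\beta$ vanishes on every such space.

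Put $b(Y,Y')=\beta((Y,0),(0,Y'))$. Vanishing on the spaces $\{(Y,0)\}$ and $\{(0,Y)\}$ shows that $b$ determines $\beta$. Vanishing on $\{(Y,Y)\}$ shows that $b$ is symmetric. Vanishing on the span of $(Y,0)$ and $(0,Y)$ gives $b(Y,Y)=0$. Therefore $b=0$ and $\beta=0$.
\end{proof}

When the commutator is small, the terms of (\ref{eq:split}) cancel away from the approximate joint eigenvalues of $A$ and $B$. Let $\gamma\in(0,1)$ be a rational power of $2$. Call $q\in\OO^2$ {\em regular} if
$$|K_0(q)v|\ge\gamma|v|\quad\text{and}\quad|\ell K_1(q)|\ge\gamma|\ell|$$
for all columns $v$ and rows $\ell$. Points at distance less than $\gamma$ from a regular point are regular. At a regular point, the Smith normal form provides a left inverse $H$ of $K_0(q)$ with $|H|\le\gamma^{-1}$.

\begin{lem}\label{lem:cancel}
If $|[A,B]|\le\gamma^5$, the regular points of $Z_0$ and of $Z_1$ have multiplicity one. They can be matched bijectively so that matched points are at distance at most $\gamma^3$.
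\end{lem}

\begin{proof}
We first prove the following claim.

\smallskip\noindent
{\em Let $q$ be regular, $|\ell|=1$ and $|\ell P_s(q)|\le\gamma^4$. Then $Z_s$ has exactly one point within distance $\gamma^3$ of $q$, counted with multiplicity.}
\smallskip

Scale $\ell$ so that $\ell_c=1$ for some index $c$. Consider $\Psi(z,\lambda)=\lambda P_s(z)$ on the rows $\lambda$ with $\lambda_c=1$. This polynomial map over $\OO$ has as many components as unknowns. Let $\Psi'$ be its Jacobian at $(q,\ell)$, and let $\Lambda$ be the image under $\Psi'$ of the vectors with entries in $\OO$. We show that every vector of size at most $\gamma$ lies within $\gamma^4$ of $\Lambda$.

Let $\partial$ be a derivation of $\CC$ that vanishes on $k$ and acts on the entries of $X$ as $\partial/\partial X_{ab}$. Then $\partial q$ and $\partial\ell$ have entries in $\OO$, while $|\partial(\ell P_s(q))|\le\gamma^4$. Write $e_b$ for the $b$th unit row of length $n+1$.

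For $s=1$, write $\ell K_1(q)=(r',r'')$, so that $\ell P_1(q)=r'+r''X$. This sum has size at most $\gamma^4$, and $|(r',r'')|\ge\gamma$. Hence $|r''_a|\ge\gamma$ for some $a$. Since
$$\partial(\ell P_1(q))=\Psi'(\partial q,\partial\ell)+r''_ae_b,$$
all the vectors $r''_ae_b$ are within $\gamma^4$ of $\Lambda$, as required.

For $s=0$, take $a=c$. Then
$$\partial(\ell P_0(q))=\Psi'(\partial q,\partial\ell)-(e_b,0)K_0(q),$$
so the vectors $(e_b,0)K_0(q)$ are within $\gamma^4$ of $\Lambda$. The rows of $FK_0(q)$ other than the $c$th are partial derivatives of $\Psi$, and so lie in $\Lambda$. The $c$th row is within $\gamma^4$ of $\Lambda$ because $|\ell FK_0(q)|\le\gamma^4$. The rows $(e_b,0)$ and the rows of $F$ generate $\OO^{2n}$. Thus all of $\OO^{2n}K_0(q)$ is within $\gamma^4$ of $\Lambda$. This set contains every $w$ with $|w|\le\gamma$, since $w=(wH)K_0(q)$.

In both cases it follows that $\Psi'$ is invertible, with $|\Psi'^{-1}|\le\gamma^{-1}$. As $|\Psi(q,\ell)|\le\gamma^4<\gamma^2$, Hensel's lemma gives a zero of $\Psi$ within $\gamma^3$ of $(q,\ell)$. (All the data lie in one complete field $\CC((t^{1/m}))$.) This zero is nonsingular, and it is the only zero at distance less than $\gamma$ from $(q,\ell)$.

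Suppose that $\lambda P_s(z)=0$ with $|\lambda|=1$ and $|z-q|\le\gamma^3$. Write $\lambda=\lambda_c\ell+\nu$, where $\nu_c=0$. Then $\Psi'(0,\nu)=\nu P_s(q)$ has size at most $\gamma^3$. So $|\nu|\le\gamma^2$ and $|\lambda_c|=1$, and $(z,\lambda/\lambda_c)$ is the zero already found. Thus $Z_s$ has just one point in the ball, and $P_s$ has corank one there. Locally $M_s$ is then cyclic, and isomorphic to the local ring of the zero scheme of $\Psi$. Nonsingularity makes its length one. This proves the claim.

It remains to check that a regular point $q$ of either multiset satisfies the hypothesis of the claim for the other.

If $\ell K_1(q)E=0$ and $|\ell|=1$, then $\ell K_1(q)=\lambda F$ with $|\lambda|\ge\gamma$. Hence $\lambda P_0(q)=\ell[A,B]$ has size at most $\gamma^4|\lambda|$.

Conversely, let $\lambda FK_0(q)=0$ with $\lambda\ne0$. The matrix $K'=K_1(q)-[A,B]H$ satisfies $K'K_0(q)=0$. It has rank $n$, because it is within $\gamma^4$ of $K_1(q)$. So its rows span the left kernel of $K_0(q)$, and $\lambda F=\ell K'$ for some $\ell\ne0$. Since $FE=0$, the vector $\ell P_1(q)=\ell[A,B]HE$ has size at most $\gamma^4|\ell|$.
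\end{proof}

The points that do not cancel lie near one plane curve of degree less than $\sqrt{2n}$. This is the source of the exponent.

\begin{lem}\label{lem:key}
Let $A,B\in M_n(\OO)$ and $|[A,B]|\le\delta$, where $\delta\in(0,1)$ is a rational power of $2$. Let $\partial_1,\dots,\partial_N$ be derivations of $\CC$. There is a subspace $S\subset\FF^N$ of codimension at most $n$ such that
$$|\omega(A,B)(\partial_a,\partial_b)|\le\delta^{1/(10\sqrt{2n})}\qquad(a,b\in S\cap\OO^N).$$
\end{lem}

\begin{proof}
Let $k$ and $X$ be as above. The conclusion depends only on the restrictions of the $\partial_i$ to $k$, so we may assume that $\partial_iX=0$. Put $\gamma=\delta^{1/5}$.

Let $h$ be the least integer with $(h+1)(h+2)/2\ge n+1$. Then $h<\sqrt{2n}$. Fix $n+1$ monomials $z_1^iz_2^j$ of degree at most $h$, and evaluate them at our pair as $A^iB^j$. Take $v\in\CC^n$ with entries algebraically independent over $k$. Some nonzero combination $f$ of the monomials satisfies $f(A,B)v=0$. Normalize it so that one coefficient is $1$ and the other $n$ lie in $\OO$.

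Apply to $f(A,B)v=0$ a derivation $\partial$ that vanishes on $k$ and sends $v$ to a unit vector $e_i$. We get $f(A,B)e_i=-(\partial f)(A,B)v$, and therefore
$$f(A,B)^2e_i=-[f(A,B),(\partial f)(A,B)]\,v.$$
Both polynomials have coefficients in $\OO$, so $|f(A,B)^2|\le\delta$. This argument is a variant of Amitsur's lemma on locally dependent operators \cite{Ami}.

Let $q\in\OO^2$ be a point that is not regular. There is a column or a row of size one on which $A$ and $B$ act as $q_1$ and $q_2$, with errors of size less than $\gamma$. Applying $f(A,B)^2$ to it gives $|f(q)|^2\le\gamma$.

For general $w\in\CC^2$, the polynomial $s\mapsto f(q+sw)$ has size one and degree at most $h$. Its constant term has size at most $\gamma^{1/2}<1$, so it has a root of size at most $\gamma^{1/(2h)}$. Thus there is $q'\in\OO^2$ with
$$f(q')=0,\qquad|q-q'|\le\delta^{1/(10h)}.$$

Let $S$ consist of the $a\in\FF^N$ for which $\sum a_i\partial_i$ vanishes on the coefficients of $f$. These are at most $n$ linear conditions. The point $q'$ has transcendence degree at most one over the field generated by these coefficients. Hence $\omega(q')(\partial_a,\partial_b)=0$ for $a,b\in S\cap\OO^N$.

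Now evaluate (\ref{eq:split}) on such $\partial_a,\partial_b$, and use (\ref{eq:close}). Each point that is not regular contributes a term of size at most $\delta^{1/(10h)}$. By Lemma~\ref{lem:cancel}, the regular points cancel in pairs up to terms of size at most $\delta^{3/5}$. The ultrametric inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a rational number $\alpha$ with
$$\frac1{15\sqrt n}\le\alpha<\frac1{10\sqrt{2n}}.$$
Since $\fro{[A,B]}\le2$, it suffices to prove (ii) with the exponent $\alpha$ and (i) with the exponent $\alpha/2$.

Suppose that one of these estimates holds with no constant. Then there is a semialgebraic curve of admissible noncommuting pairs $A(t),B(t)$ along which the ratio of the two sides tends to infinity as $t\to0^+$. The left side is bounded, so the commutator tends to zero. As Puiseux series, $A,B\in M_n(\OO)$, and $\delta=|[A,B]|$ lies in $(0,1)$. Let $k_0$ be the field generated by their coefficients. In each case we obtain a contradiction from Lemma~\ref{lem:solve}.

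\medskip\noindent{\em Part (ii).}
Let $\epsilon$ be the power of $t$ with $|\epsilon|^2=\delta^\alpha$. For a pair $y=(Y_1,Y_2)$ of symmetric matrices put
$$\tilde A=A+\epsilon Y_1,\qquad\tilde B=B+\epsilon Y_2,\qquad G(y)=[\tilde A,\tilde B].$$
The values of $G$ are skew-symmetric, so $M=n(n+1)$ and $r=n(n-1)/2$.

Let $y\in\OO^M$ satisfy $|G(y)|\le\delta$, and let $N$ be the transcendence degree of $\bar y$ over $k_0$. Choose derivations $\partial_1,\dots,\partial_N$ vanishing on $k_0$ with linearly independent $\partial_i\bar y$. On these derivations $\omega(\tilde A,\tilde B)=\epsilon^2\omega(Y_1,Y_2)$. Lemma~\ref{lem:key} gives a subspace $S$ of dimension at least $N-n$ such that
$$|\omega(Y_1,Y_2)(\partial_a,\partial_b)|<1\qquad(a,b\in S\cap\OO^N).$$

The constant terms of the vectors in $S\cap\OO^N$ form a complex space of dimension $\dim S$. The corresponding vectors $\sum\bar a_i\partial_i\bar y$ therefore form a subspace of $\CC^M$ of dimension at least $N-n$, on which $\tr(\dd Y_2\wedge\dd Y_1)$ vanishes. This form is nondegenerate on symmetric pairs. Hence
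$$N\le M/2+n=M-r.$$

By Lemma~\ref{lem:solve}, $D(A(t),B(t))\le\epsilon(t)^2$ for small $t$. But $\epsilon(t)^2$ has the same order in $t$ as $\fro{[A(t),B(t)]}^\alpha$, a contradiction.

\medskip\noindent{\em Part (i).}
Now take $|\epsilon|^2=\delta^{\alpha/2}$. Let $y=(Y_1,Y_2,y_3,y_4)$ consist of two arbitrary matrices, a column and a row. Define $\tilde A,\tilde B$ as before, and put
$$u=\epsilon y_3,\qquad v=\epsilon y_4,\qquad G(y)=[\tilde A,\tilde B]+uv.$$
Here $M=2n^2+2n$ and $r=n^2$. The exact solutions form the variety studied by Gan and Ginzburg \cite{GG}, who showed that it has the expected dimension. We need this for approximate solutions. So let $y\in\OO^M$, and suppose that $G=G(y)$ has size at most $\delta$.

As in the exact case \cite[Chapter 2]{Nak}, we first show that
\begin{equation}\label{eq:words}
|vwu|\le\delta\quad\text{for every word $w$ in $\tilde A,\tilde B$.}
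\end{equation}
We use induction on the length $l\ge0$ of $w$. Exchanging two adjacent distinct letters changes $vwu$ by
$$\pm vw_1[\tilde A,\tilde B]w_2u=\pm\big(vw_1Gw_2u-(vw_1u)(vw_2u)\big),$$
which has size at most $\delta$ by the induction hypothesis. For scalars $\lambda,\mu$ and $W=(\lambda\tilde A+\mu\tilde B)^l$ we have $\tr(W[\tilde A,\tilde B])=0$, and so $vWu=\tr(WG)$. Comparing coefficients, the sum of $vw'u$ over all rearrangements $w'$ of $w$ has size at most $\delta$. Nonzero integers have size one, so (\ref{eq:words}) follows.

Choose $\OO_0=\CC[[t^{1/m}]]$ containing all our entries and an element $\tau$ of size $\delta^{1/2}$. Let $L$ be the $\OO_0$-module generated by $\OO_0^n$ and all the vectors $\tau^{-1}wu$. It is invariant under $\tilde A$ and $\tilde B$, and it lies between $\OO_0^n$ and $\tau^{-1}\OO_0^n$. So $L=g\OO_0^n$ with $|g|\le\delta^{-1/2}$ and $|g^{-1}|\le1$. Put
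$$A_0=g^{-1}\tilde Ag,\qquad B_0=g^{-1}\tilde Bg,\qquad u_0=g^{-1}u,\qquad v_0=vg.$$
Then $A_0,B_0\in M_n(\OO)$ and $|u_0|\le\delta^{1/2}$, and (\ref{eq:words}) gives $|v_0|\le1$. Consequently
$$|[A_0,B_0]|=|g^{-1}Gg-u_0v_0|\le\delta^{1/2}.$$

From (\ref{eq:gauge}) and $v\,\dd u=v_0\,\dd u_0+\tr(uv\,\dd g\,g^{-1})$ we get
$$\theta(\tilde A,\tilde B)+v\,\dd u=\theta(A_0,B_0)+v_0\,\dd u_0+\tr(G\,\dd g\,g^{-1}).$$
The last two terms are $O(\delta^{1/2})$. So, on derivations of $\CC$ that vanish on $k_0$ and on their $\OO$-linear combinations,
$$\epsilon^2\big(\tr(\dd Y_2\wedge\dd Y_1)+\dd y_4\wedge\dd y_3\big)=\omega(A_0,B_0)+O(\delta^{1/2}).$$

The form in parentheses is nondegenerate on $\CC^M$. Define $N$ and $\partial_1,\dots,\partial_N$ as in part (ii), and apply Lemma~\ref{lem:key} to $A_0,B_0$ with $\delta^{1/2}$ in place of $\delta$. On the resulting subspace, the right side has size at most $\delta^{1/(20\sqrt{2n})}<|\epsilon|^2$. As before,
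$$N\le M/2+n=n^2+2n=M-r.$$
Lemma~\ref{lem:solve} now gives a pair whose commutator has rank at most one, at squared distance at most $\epsilon(t)^2$ from $(A(t),B(t))$. This is again a contradiction.
\end{proof}

\begin{remark}
For an arbitrary pair with $\fro A,\fro B\le1$, part (ii) and (\ref{eq:double}) show that the doubled pair $(A\oplus A^T,\,B\oplus B^T)$ lies within squared distance $c_n'\fro{[A,B]}^{1/(15\sqrt{2n})}$ of an exactly commuting pair. We do not prove such a bound for a nonsymmetric pair $(A,B)$ itself. Lemma~\ref{lem:solve} does not apply directly to the $n^2$ equations $[A,B]=0$, because they define a variety of codimension only $n^2-n$. Theorem~\ref{thm:lower} shows that the exponent for that problem cannot be of larger order than $1/\sqrt n$.
\end{remark}

\begin{remark}
The proof gives explicit exponents, but neither a value for $c_n$ nor an efficient algorithm for finding the nearby pair. The numbers $15$, $17$ and $30$ have not been optimized.
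\end{remark}

\small
\begin{thebibliography}{99}

\bibitem{Ami} S.~A. Amitsur. Generalized polynomial identities and pivotal monomials. {\em Trans. Amer. Math. Soc.}, 114:210--226, 1965.

\bibitem{BK} M.~Bansil and I.~Kachkovskiy. On almost commuting matrices with respect to the normalized Hilbert--Schmidt norm. arXiv:2608.31000, 2026.

\bibitem{Ber} A.~Bernstein. Almost eigenvectors for almost commuting matrices. {\em SIAM J. Appl. Math.}, 21:232--235, 1971.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. {\em Real Algebraic Geometry}. Springer, 1998.

\bibitem{Choi} M.-D. Choi. Almost commuting matrices need not be nearly commuting. {\em Proc. Amer. Math. Soc.}, 102:529--533, 1988.

\bibitem{CV} N.~Colombo and N.~Vlassis. Approximate joint matrix triangularization. arXiv:1607.00514, 2016.

\bibitem{CGT} R.~M. Corless, P.~M. Gianni, and B.~M. Trager. A reordered Schur factorization method for zero-dimensional polynomial systems with multiple roots. In {\em Proc. ISSAC}, pages 133--140, 1997.

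\bibitem{Eis} D.~Eisenbud. {\em Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.

\bibitem{GG} W.~L. Gan and V.~Ginzburg. Almost-commuting variety, $\mathcal D$-modules, and Cherednik algebras. {\em Int. Math. Res. Pap.}, article 26439, 2006.

\bibitem{GB} K.~Glashoff and M.~M. Bronstein. Almost-commuting matrices are almost jointly diagonalizable. arXiv:1305.2135, 2013.

\bibitem{Gur} R.~M. Guralnick. A note on pairs of matrices with rank one commutator. {\em Linear Multilinear Algebra}, 8:97--99, 1979.

\bibitem{JKS} S.~Ji, J.~Koll\'ar, and B.~Shiffman. A global \L ojasiewicz inequality for algebraic varieties. {\em Trans. Amer. Math. Soc.}, 329:813--818, 1992.

\bibitem{KS} I.~Kachkovskiy and Y.~Safarov. Distance to normal elements in $C^*$-algebras of real rank zero. {\em J. Amer. Math. Soc.}, 29:61--80, 2016.

\bibitem{Laf} T.~J. Laffey. Simultaneous triangularization of matrices---low rank cases and the nonderogatory case. {\em Linear Multilinear Algebra}, 6:269--305, 1978.

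\bibitem{Lin} H.~Lin. Almost commuting selfadjoint matrices and applications. {\em Fields Inst. Commun.}, 13:193--233, 1997.

\bibitem{Llo} N.~G. Lloyd. Remarks on generalising Rouch\'e's theorem. {\em J. London Math. Soc. (2)}, 20:259--272, 1979.

\bibitem{Lus} G.~Lusztig. Quivers, perverse sheaves, and quantized enveloping algebras. {\em J. Amer. Math. Soc.}, 4:365--421, 1991.

\bibitem{LT} W.~A.~J. Luxemburg and R.~F. Taylor. Almost commuting matrices are near commuting matrices. {\em Indag. Math.}, 32:96--98, 1970.

\bibitem{Mou} B.~Mourrain. A new criterion for normal form algorithms. In {\em Proc. AAECC-13}, Lecture Notes in Comput. Sci. 1719, pages 430--443, 1999.

\bibitem{Nak} H.~Nakajima. {\em Lectures on Hilbert Schemes of Points on Surfaces}. Amer. Math. Soc., 1999.

\bibitem{PS} C.~Pearcy and A.~Shields. Almost commuting matrices. {\em J. Funct. Anal.}, 33:332--338, 1979.

\bibitem{Ros} P.~Rosenthal. Are almost commuting matrices near commuting matrices? {\em Amer. Math. Monthly}, 76:925--926, 1969.

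\bibitem{SS} B.~Shapiro and M.~Shapiro. On eigenvalues of rectangular matrices. {\em Proc. Steklov Inst. Math.}, 267:248--255, 2009.

\end{thebibliography}

\end{document}
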